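# Sharp Limits on Uncovering Bias Mechanisms in a Gaussian Field Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Demirel, Hussain, De Bartolomeis and Sontag diagnose why an observational study is biased by relating the bias to the prediction error of nuisance estimators. We determine how well this task can be done with $d$ continuous, uniformly distributed covariates. In our model, the selection and treatment probabilities are Matérn-type fields of smoothness $s$, independent up to a bounded density of each other and of $s$-smooth outcome mechanisms. Exactly one of confounding, type 1 selection bias and transportability bias is present.

If the trial's regression function is known and the bias has bounded kurtosis, the smallest bias whose source can be identified from $n$ records has order $n^{-2s/(4s+d)}$ for $s\le d/2$, and $n^{-d/(4s+2d)}$ for $s>d/2$. The exponent jumps from $1/3$ to $1/4$ at $s=d/2$ and then decreases to zero. Beyond the threshold, better nuisance estimation comes with worse diagnosis. In the same model, confounding and selection bias can be removed without a trial, and $n$ observational records are worth $\Theta(n^{d/(2s+d)})$ randomized patients.

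## 1 Introduction

Comparing an observational study (OS) with a randomized controlled trial (RCT) can reveal that the OS is biased. Repairing the study requires knowing why. Demirel et al. [1] answer this question with three covariances, between the magnitude of the bias and the conditional variances of selection, treatment and outcome. Their generative model draws the mechanisms independently of one another, and afresh at each covariate value. They also show that the covariances can be estimated consistently whenever the nuisance functions can. No rate or lower bound is given.

For continuous covariates, these two results pull in opposite directions. No two patients share a covariate value, so nuisance functions can be learned only if nearby patients have similar mechanisms. That similarity reduces the number of independent draws on which the diagnosis rests. We quantify this conflict.

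Two lines of work are close to ours (see Appendix B). Mechanism shifts across discrete environments can reveal and classify structural biases [2, 3]. In spatial statistics, fine-scale variation can identify a constant regression slope under confounding [4, 5]. To our knowledge, neither gives a rate for distinguishing bias mechanisms with continuous covariates.

**Contributions** We keep the three mechanisms of [1] that involve an unmeasured covariate (Section 3), and replace pointwise draws by Gaussian fields over a uniform design (Section 4.1). In this model, no rule based on the three covariances is consistent, even with infinite data (Section 4.2). Our main result is the minimax boundary for diagnosis at every smoothness and dimension, given a perfect trial and a bias of bounded kurtosis (Section 4.3). Finally, we find the optimal rate for removing confounding or selection bias (Section 4.4).

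## 2 Notation and Background

Let $X$ be uniform on the torus $[0,1)^d$ in both populations. Selection $S$, treatment $A$ and the potential outcomes $Y^0,Y^1$ are binary, and $Y=Y^A$. The OS consists of $n$ independent records $(X,S,SA,SY)$. Its nuisance functions are
$$\sigma(x)=P(S=1\mid x),\quad \pi(x)=P(A=1\mid x,S=1),\quad f(x)=E[Y\mid x,S=A=1].$$
Let $\mu(x)$ and $g(x)$ denote $E[Y^1\mid x]$ in the OS and RCT populations. The RCT is internally valid, and the bias function is $b=g-f$.

Let $(e_k)_{k\in\mathbb Z^d}$ be the real Fourier basis, with sines and cosines paired so that $e_k^2+e_{-k}^2=2$. Write $|k|=\|k\|_\infty$ and $\langle k\rangle=(1+\|k\|_2^2)^{1/2}$. Let $P_J$ project onto $|k|\le J$. We fix $s>0$ and measure smoothness by
$$[w]=\sup_{J\ge1}J^s\|w-P_Jw\|_8 .$$
This seminorm is bounded on $s$-Hölder balls. Let $\Gamma_\tau$ be the law of the periodic Matérn field
$$\tfrac12+\sum_k\sqrt{\lambda_k}\,\xi_ke_k,\qquad \lambda_k=\tau^2\langle k\rangle^{-2s-d},\qquad \xi_k\overset{\rm iid}{\sim}N(0,1).$$

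## 3 Three Bias Mechanisms

As in [1], there is an unmeasured covariate $U$. Given $(X,U)$, the variables $S$, $A$ and $(Y^0,Y^1)$ are independent, and the potential outcomes have the same law in both populations. We do not require $U$ to be binary. Exactly one of the following is present.

**Transportability bias** The law of $U$ given $X$ differs between the populations.

**Confounding bias** $U$ affects $A$ in the OS.

**Selection bias (type 1)** $U$ affects $S$ in the OS.

Each case is described by one function $B$. For example, under confounding $\pi f=E[AY^1\mid x]=\pi\mu+\mathrm{Cov}(A,Y^1\mid x)$.

| Mechanism | $B$ | $f$ | $g$ | $b$ |
|---|---|---|---|---|
| Transportability | $\mu-g$ | $\mu$ | $\mu-B$ | $-B$ |
| Confounding | $\mathrm{Cov}(A,Y^1\mid x)$ | $\mu+B/\pi$ | $\mu$ | $-B/\pi$ |
| Selection | $\mathrm{Cov}(S,Y^1\mid x)$ | $\mu+B/\sigma$ | $\mu$ | $-B/\sigma$ |

*Table 1: The bias under each mechanism.*

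## 4 Limits of Diagnosis and Correction

### 4.1 Generative Model for Continuous Covariates

The functions $(\sigma,\pi,\mu,B)$ are drawn once, and patients are then sampled given them. Error probabilities and risks average over both steps.

**Assumption 1 (Independent smooth mechanisms).**

1. Almost surely, $[\sigma],[\pi],[\mu],[B]\le M$, and $\sigma,\pi$ take values in $[0.1,0.9]$.
2. The law of $(\sigma,\pi,(\mu,B))$ is at most $M\cdot\Gamma_{\tau_\sigma}\otimes\Gamma_{\tau_\pi}\otimes\Lambda$, for some $\tau_\sigma,\tau_\pi\in[1/M,M]$ and some probability law $\Lambda$.

The law $\Lambda$ is arbitrary, so $\mu$ and $B$ may be deterministic. The factor $M$ allows conditioning on positivity, as well as bounded dependence between mechanisms.

**Example 1 (Algorithm 1 of [1] with fields).** Let $U$ be binary. For $T\in\{S,A,Y^0,Y^1\}$ and $u\in\{0,1\}$, draw the functions $P(T=1\mid\cdot\,,U=u)$ independently from $\Gamma_1$, conditioned on having values in $[0.1,0.9]$ and $[\,\cdot\,]\le M_0$. For $S$ and $A$, use a single draw when $U$ has no effect. Under transportability bias, draw $P(U=1\mid\cdot)$ in the same way for each population. Otherwise set it to $1/2$.

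Example 1 satisfies Assumption 1, because the sum and difference of two i.i.d. Gaussian fields are independent. Throughout, $M_0$ and then $M$ are fixed and sufficiently large, and $n$ is sufficiently large. Constants depend only on $s,d,M_0,M$, which our procedures may use.

### 4.2 The Three Covariances Do Not Determine the Mechanism

The signals of [1] are $\mathrm{Cov}\big(|b(X)|,\,\eta(X)(1-\eta(X))\big)$ for $\eta\in\{\sigma,\pi,f\}$.

**Proposition 1.** *In Example 1, fix any two mechanisms. Every rule that sees only the exact values of the three signals errs with probability at least $c>0$ under one of them.*

The reason is that averaging over $X$ does not average over the draw of a continuous field.

### 4.3 The Smallest Bias That Can Be Diagnosed

Consider all models that satisfy Assumption 1 and, almost surely,
$$\|B\|_2\ge\delta,\qquad \|B\|_4\le M\|B\|_2. \tag{1}$$
Since $|B|\le|b|\le10|B|$, this says that the bias has size at least $\delta$ and bounded kurtosis. Let $\mathrm{Err}_n(\delta)$ be the minimax probability of naming the wrong mechanism, over rules that see the OS and know $g$ exactly.

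**Theorem 1 (Diagnosis boundary).** *Let*
$$\delta_n=\begin{cases}n^{-2s/(4s+d)},& s\le d/2,\\ n^{-d/(4s+2d)},& s>d/2.\end{cases}$$

1. *If $\delta/\delta_n\to\infty$, then $\mathrm{Err}_n(\delta)\to0$.*
2. *There is $c>0$ such that $\mathrm{Err}_n(\delta)\ge c$ whenever $\delta\le c\delta_n$.*
3. *If $s>d/2$, then $\mathrm{Err}_n(\delta)\ge c\exp(-C\delta^2/\delta_n^2)$ for all $\delta\le c$.*

*Both lower bounds hold for any two of the three mechanisms.*

For $s\le d/2$, the boundary is Ingster's rate for merely detecting that $b\neq0$ [6]. For $s>d/2$, it satisfies
$$\delta_n\cdot n^{-s/(2s+d)}=n^{-1/2},$$
where the second factor is the usual rate of nuisance estimation. Every polynomial gain in prediction is therefore an equal loss in diagnosis.

Take $d=1$ and $s=2$. Detecting a bias of size $\delta$ takes order $\delta^{-2.25}$ records. Estimating the whole bias function to that accuracy takes $\delta^{-2.5}$. Naming its source takes $\delta^{-10}$.

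Our tests keep the idea of a table of covariances. Put $u=\sigma\pi b=E[SA(g(X)-Y)\mid X=\cdot\,]$. We correlate $u^2$ with a filtered version of $\eta\in\{\sigma,\pi\}$. Gaussian integration by parts turns this covariance into a multiple of $\langle u,\partial u/\partial\eta\rangle$.

| Mechanism | $u$ | $\langle u,\partial u/\partial\sigma\rangle$ | $\langle u,\partial u/\partial\pi\rangle$ |
|---|---|---|---|
| Transportability | $-\sigma\pi B$ | $>0$ | $>0$ |
| Confounding | $-\sigma B$ | $>0$ | $=0$ |
| Selection | $-\pi B$ | $=0$ | $>0$ |

*Table 2: Each positive entry equals $\int u^2/\eta\asymp\|B\|_2^2$.*

The lower bound starts from the fact that $\log|b|$ differs between mechanisms only through $\log\pi$ and $\log\sigma$. When $s>d/2$, a bounded random field $\log(B/\delta)$ can be rough enough to conceal these terms at every frequency that the data resolve.

### 4.4 Removing the Bias

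**Theorem 2 (Value of an observational study).** *Let $m_n=n^{d/(2s+d)}$.*

1. *Under Assumption 1, an estimator that uses no trial data and does not know the mechanism satisfies $E\|\hat\mu-\mu\|_2^2\lesssim m_n^{-2s/(2s+d)}$.*
2. *Suppose the mechanism is confounding or selection, and a trial with $n_{\rm rct}\ge0$ patients and equal allocation is available. The minimax value of $E\|\hat\mu-\mu\|_2^2$ under Assumption 1 has order*
$$(n_{\rm rct}+m_n)^{-2s/(2s+d)}.$$
*The lower bound already holds in Example 1, with the mechanism known.*

Without a trial, the optimal root mean squared error has order $n^{-sd/(2s+d)^2}$. It is never faster than $n^{-1/8}$, which is reached at $s=d/2$.

## 5 Conclusion

In a Gaussian field model, independent mechanisms allow both diagnosis and correction of bias. When the nuisance functions are very smooth, both tasks are slow for every method.

Our results have restrictions. The upper bounds use a uniform design, a known common smoothness, and independence on the additive probability scale. The upper bound in Theorem 1 treats $g$ as known, and its hard instances let $U$ affect only the treated outcome. We do not treat collider (type 2) selection bias or simultaneous biases, and we report no experiments.

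## Appendix A: Proofs

### A.1 Useful Lemmas

Call $w$ *regular* if $\|w\|_\infty+[w]\lesssim1$. Write $O_2(x)$ for a random variable with second moment $\lesssim x^2$. We use four standard facts.

**(F1) Smoothness.** The $P_J$ are uniformly bounded on $L^p$ for $1<p<\infty$, and $\|w\|_8+[w]$ is equivalent to the Besov norm of $B^s_{8,\infty}$ [7, Chapter 3]. For smooth $\Phi$, we have $[\Phi(w)]\le C(1+[w])$, where $C$ depends on $\Phi$ and $\|w\|_\infty$. This is [8, Theorem 2.87], transferred to the torus by a cutoff. In particular, products of regular functions are regular.

**(F2) Matérn fields.** If $Z\sim\Gamma_\tau$, then $Z$ is continuous, $E\|Z-P_JZ\|_8^8\lesssim J^{-8s}$, and $E\|Z\|_\infty+E[Z]\lesssim1$. To bound the seminorm $[Z]$, let $Z_j$ be the $j$th dyadic frequency block. Then $2^{js}\|Z_j\|_8$ has mean $O(1)$. Its variance is $O(2^{-jd/4})$ by the Nikolskii and Gaussian Poincaré inequalities, so the supremum over $j$ is integrable.

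**(F3) Projection estimators.** Let $V$ be a bounded function of a record, with regression function $u=E[V\mid X=\cdot\,]$. Its projection estimator of degree $K$ uses the sample means of $Ve_k(X)$, $|k|\le K$, as coefficients. It equals $P_Ku+N$, where $N$ is centered and
$$E\langle N,w\rangle^2\lesssim\|w\|_2^2/n,\qquad E\|N\|_2^2\lesssim K^d/n .$$
For $K^d\le n$, Rosenthal's inequality gives $E\|N\|_8^8\lesssim(K^d/n)^4$.

**(F4) Gaussian integration by parts** [9, Section 1.3]. For polynomials $v_k$ in finitely many independent standard normal variables $\xi_k$,
$$E\Big(\sum_k\xi_kv_k-\sum_k\partial_kv_k\Big)^2\le E\sum_kv_k^2+E\sum_{k,l}(\partial_lv_k)^2 .$$

Set
$$J=\lceil n^{1/(2s+d)}\rceil,\quad m=J^d,\quad \varepsilon=J^{-s},\quad Q=P_{4J}-P_{2J},\quad w^\perp=w-P_Jw .$$
Then $m\asymp m_n\asymp n\varepsilon^2$, and $Q$ annihilates any product of two trigonometric polynomials of degree at most $J$.

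Fix $\eta\in\{\sigma,\pi\}$, with spectrum $\lambda_k$. On the band $2J<|k|\le4J$ we have $\lambda_k\asymp\varepsilon^2/m$, and $\sum_{\rm band}\lambda_ke_k^2$ equals a constant $c_\eta\asymp\varepsilon^2$.

We use the observables $V=SA$, $V=SAY$ and $V=SA(g(X)-Y)$. By Table 1, each has a regression function of the form
$$u=u_1\eta+u_0,$$
where $u_0,u_1$ are regular and depend only on the other three fields.

By Assumption 1, we may bound the mean of a nonnegative function of the fields by freezing the other three and treating $\eta$ as exactly Gaussian. This loses a factor $M$, and we do it whenever we apply (F4). In that calculation,
$$E\|u^\perp\|_4^4\lesssim\varepsilon^4,\qquad E\|u\|_4^4\lesssim(\|u_0\|_4+\|u_1\|_4)^4. \tag{2}$$
For the first bound, approximate $u_1\eta$ by $P_{J/2}u_1\cdot P_{J/2}\eta$ and use Hölder's inequality, (F1) and (F2).

**The filtered propensity.** Split the OS into four equal folds. On fold 1, form the degree-$J$ projection estimators for $S$ and $SA$. Clip the first to $[0.1,0.9]$ to get $\tilde\sigma$. Divide the second by $\tilde\sigma$ and clip to get $\tilde\pi$. Given the fields, both satisfy $E\|\tilde\eta-\eta\|_8^8\lesssim\varepsilon^8$.

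Define
$$\Psi=S\ \text{ if }\eta=\sigma,\qquad \Psi=\tilde\pi(X)+\frac{S(A-\tilde\pi(X))}{\tilde\sigma(X)}\ \text{ if }\eta=\pi .$$
The regression function of $\Psi$ is $\eta+r$, with $r=0$ or $r=(\sigma/\tilde\sigma-1)(\pi-\tilde\pi)$. In either case $E\|r\|_4^4\lesssim\varepsilon^8$.

Apply $Q$ to the degree-$4J$ projection estimator of $\Psi$ on fold 2. This gives
$$W=Q\eta+Qr+QN,\qquad E\|W\|_4^2\lesssim\varepsilon^2 .$$
Let $C_V(\varphi)$ be the mean of $V\varphi(X)W(X)$ over fold 3.

**Lemma 1.** *Let $\varphi$ have degree at most $J$ and depend only on the fields. Put $\Delta=u^\perp Qr$. Given the fields, $E\|\Delta\|_2^2\lesssim\varepsilon^6$ and*
$$C_V(\varphi)=\langle u\varphi,Q\eta\rangle+\langle\varphi,\Delta\rangle+O_2\big(\varepsilon^2m^{-1/2}\|\varphi\|_4\big).$$

*Proof.* Hölder's inequality bounds $\Delta$. Given folds 1 and 2, $C_V(\varphi)$ has mean $\langle u\varphi,W\rangle$ and variance $\lesssim\|\varphi\|_4^2\|W\|_4^2/n$. Since $Q(u\varphi)=Q(u^\perp\varphi)$, we have $\langle u\varphi,Qr\rangle=\langle\varphi,\Delta\rangle$ and $E\langle u\varphi,QN\rangle^2\lesssim\varepsilon^2\|\varphi\|_4^2/n$. Finally, $\varepsilon^2/n\asymp\varepsilon^4/m$. ∎

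**Lemma 2.** *For $1\le L\le J$, let $F_{V,L}=\sum_{|j|\le L}C_V(e_j)e_j$. Then*
$$E\|F_{V,L}-c_\eta u_1\|_2^2\lesssim\varepsilon^4\big(L^d/m+L^{-2s}\big).$$

*Proof.* Write $\langle ue_j,Q\eta\rangle=\sum_{\rm band}\xi_kv_k$ with $v_k=\sqrt{\lambda_k}\langle ue_j,e_k\rangle$. Then $\partial_lv_k=\sqrt{\lambda_k\lambda_l}\langle u_1e_je_l,e_k\rangle$, so $\sum_k\partial_kv_k=c_\eta\langle u_1,e_j\rangle$. By Bessel's inequality and (2),
$$E\sum_kv_k^2\lesssim\frac{\varepsilon^2}{m}E\|u^\perp\|_2^2\lesssim\frac{\varepsilon^4}{m},\qquad \sum_{k,l}(\partial_lv_k)^2\lesssim\frac{\varepsilon^4}{m^2}\cdot m .$$
Hence (F4) and Lemma 1 give
$$C_V(e_j)=c_\eta\langle u_1,e_j\rangle+\langle\Delta,e_j\rangle+O_2(\varepsilon^2m^{-1/2}).$$
Sum the squared errors over $|j|\le L$. The term $\Delta$ contributes $O(\varepsilon^6)$, and the omitted frequencies of $c_\eta u_1$ contribute $O(\varepsilon^4L^{-2s})$. The claim follows because $\varepsilon\le L^{-s}$. ∎

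### A.2 Proof of the Upper Bound in Theorem 1

Take $V=SA(g(X)-Y)$ and put $t=\|B\|_2\ge\delta$. By (1) and Table 2, the $L^4$ norms of $u,u_0,u_1$ are $O(t)$.

For each $\eta$ we construct a statistic
$$T_\eta=\alpha_\eta\big(\langle u,u_1\rangle+o_P(t^2)\big),\qquad \alpha_\sigma\asymp\alpha_\pi>0, \tag{3}$$
uniformly over the model. Fix a small constant $\kappa$. Report confounding if $|T_\pi|<\kappa T_\sigma$, selection if $|T_\sigma|<\kappa T_\pi$, and transportability otherwise. By Table 2, (3) makes this rule consistent.

**Case $s>d/2$.** Here $\delta_n\asymp m^{-1/2}$, $\varepsilon\le m^{-1/2}$ and $n^{-1/2}\lesssim1/m$. Let $\hat u=P_Ju+N'$ be the projection estimator on fold 4, and set $T_\eta=C_V(\hat u)$.

By linearity, $C_V(N')=\langle N',F_{V,J}\rangle$. This is $O_2(\varepsilon^2n^{-1/2})$ by (F3) and Lemma 2. Lemma 1 gives
$$C_V(P_Ju)=\langle uP_Ju,Q\eta\rangle+O_2(\varepsilon^2tm^{-1/2}).$$

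Apply (F4) on the band with $v_k=\sqrt{\lambda_k}\langle uP_Ju,e_k\rangle$. Its derivatives are
$$\partial_lv_k=\sqrt{\lambda_k\lambda_l}\,\big\langle e_l,\ u_1e_kP_Ju+u_1P_J(ue_k)\big\rangle .$$
By Bessel's inequality and (2),
$$E\sum_kv_k^2\lesssim\frac{\varepsilon^2}{m}E\|u^\perp P_Ju\|_2^2\lesssim\frac{\varepsilon^4t^2}{m},\qquad E\sum_{k,l}(\partial_lv_k)^2\lesssim\frac{\varepsilon^4t^2}{m}.$$
For $|k|>2J$ and any $w$, we have $P_J(we_k)=P_J(w^\perp e_k)$. Therefore
$$\sum_k\partial_kv_k=c_\eta\langle u,u_1\rangle-c_\eta\langle u^\perp,u_1^\perp\rangle+\sum_k\lambda_k\big\langle P_J(u^\perp e_k),P_J(u_1^\perp e_k)\big\rangle .$$
The last two terms are $O_2(\varepsilon^4)$. Collecting the errors and using $t\ge\delta$,
$$\frac{T_\eta/c_\eta-\langle u,u_1\rangle}{t^2}=O_2\Big(\frac1{\delta\sqrt m}+\frac1{\delta^2m}\Big).$$
This proves (3).

**Case $s\le d/2$.** Fix an integer $K$, write $\tau=\tau_\eta$, and whiten the field:
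$$W^*=\sum_{1\le|k|\le K}\langle k\rangle^{s+d/2}\langle\eta,e_k\rangle e_k=\tau\sum_{1\le|k|\le K}\xi_ke_k .$$
Apply (F4) with $v_k=\langle u^2,e_k\rangle$, so that $\partial_lv_k=2\sqrt{\lambda_l}\langle uu_1e_l,e_k\rangle$. Uniformly in $K$,
$$E\sum_kv_k^2\le E\|u\|_4^4\lesssim t^4,\qquad E\sum_{k,l}(\partial_lv_k)^2\le8\sum_l\lambda_l\,E\|uu_1\|_2^2\lesssim t^4 .$$
Consequently
$$\langle u^2,W^*\rangle=2\tau^2H_K\langle u,u_1\rangle+O_2(t^2),\qquad H_K=\sum_{1\le|k|\le K}\langle k\rangle^{-s-d/2}. \tag{4}$$
The sum $H_K$ diverges precisely because $s\le d/2$.

Define $\tilde W$ like $W^*$, with $\tilde\eta$ in place of $\eta$. For fixed $K$, it is uniformly bounded and $\|\tilde W-W^*\|_\infty=o_P(1)$. Let $\hat u,\hat u'$ be the projection estimators of degree $K'=\lceil n^{2/(4s+d)}\rceil$ on folds 3 and 4. Set $T_\eta=\langle\hat u\hat u',\tilde W\rangle$.

By (F3), with constants depending on $K$, the difference $T_\eta-\langle u^2,\tilde W\rangle$ has three parts:

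- a truncation bias $O(tK'^{-s})=O(t\delta_n)$;
- terms linear in the noise, of size $O_2(tn^{-1/2})=O_2(t\delta_n)$;
- a product of two independent noises, of size $O_2(K'^{d/2}/n)=O_2(\delta_n^2)$.

Thus $T_\eta=\langle u^2,W^*\rangle+o_P(t^2)$ for each fixed $K$. Letting $K\to\infty$ slowly enough in (4) proves (3). ∎

### A.3 Proof of the Lower Bounds in Theorem 1

**A common construction.** Let $\sigma,\pi,g$ take values in $[0.4,0.6]$, and let $\|B\|_\infty\le0.05$. Take $U$ binary, with $P(Y^1=1\mid x,U)=g(x)\pm\frac14$, and let $Y^0$ be a fair coin. By default, $U$ is a fair coin and $S,A$ have probabilities $\sigma,\pi$. Make one of the following changes in the OS:
$$P(A=1\mid x,U)=\pi\pm4B,\qquad P(S=1\mid x,U)=\sigma\pm4B,\qquad P(U=1\mid x)=\tfrac12+2B. \tag{5}$$
These give confounding, selection and transportability bias. In all three cases the law of a record is determined by $(\sigma,\pi,f)$, where
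$$f=g+Be^{-\ell},\qquad \ell=\log\pi,\ \log\sigma,\ 0\ \text{ respectively}.$$

Take $g=1/2$, so that the trial is uninformative. Draw $\sigma,\pi$ independently from $\Gamma_1$, conditioned on having values in $[0.4,0.6]$ and $[\,\cdot\,]\le M_0$. Reveal them to the analyst. By (F1), $\ell$ is regular. We draw $B$ independently of $\sigma,\pi$, from the same law under all three mechanisms.

**Case $s>d/2$.** Let $G$ be a centered Gaussian field with independent Fourier coefficients and Cameron–Martin norm
$$\|w\|_{\mathcal H}^2=\sum_k\big(\langle k\rangle^{s+d/2}+\delta^2\langle k\rangle^{2s+d}\big)\langle w,e_k\rangle^2 .$$
Put $\|w\|_*=\|w\|_\infty+\delta[w]$.

The spectrum of $G$ is below a Matérn spectrum of smoothness $(s-d/2)/2>0$. The spectrum of $\delta G$ is below one of smoothness $s$. Adding an independent centered field can only increase an expected seminorm, so (F2) gives $E\|G\|_*\lesssim1$, uniformly in $\delta$.

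The $j$th dyadic block of $\ell$ has squared $L^2$ norm $O(2^{-2js})$. Since $s>d/2$, this gives $\|P_J\ell\|_*\lesssim1$ and
$$\|P_J\ell\|_{\mathcal H}^2\lesssim\sum_{j\ge0}2^{-j(s-d/2)}+\delta^2\sum_{1\le2^j\le2J}2^{jd}\lesssim1+\delta^2m. \tag{6}$$

Choose a constant $M_1$ with $P(\|G\|_*\le M_1)\ge1/2$ and $\|P_J\ell\|_*\le M_1$. Let
$$B=\delta e^{2M_1+G},\qquad G\text{ conditioned on }\|G\|_*\le2M_1 .$$
Then $\delta\le B\le e^{4M_1}\delta$, and (F1) gives $[B]\lesssim\delta(1+[G])\lesssim1$. These constants do not depend on $M$. So for small $\delta$, all three models satisfy Assumption 1 and (1).

Define a reference law $P_0$ by conditioning $G$ on $\|G\|_*\le M_1$ and setting $f=\frac12+\delta e^{2M_1+G}$. This law does not depend on the mechanism. Let $P_\ell$ be the law of the data under a given mechanism.

To compare them, describe $P_0$ by the latent variable $G'=G+P_J\ell$, which satisfies $\|G'\|_*\le2M_1$. By the Cameron–Martin formula and the symmetry of the conditioning event, the relative entropy of $G'$ with respect to the latent field of $P_\ell$ is at most $\log2+\frac12\|P_J\ell\|_{\mathcal H}^2$.

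Given a common latent value $G'$, the two regression functions are
$$\tfrac12+\delta e^{2M_1+G'-P_J\ell}\qquad\text{and}\qquad\tfrac12+\delta e^{2M_1+G'-\ell}.$$
Both stay away from $0$ and $1$. The $n$ records therefore contribute relative entropy $O(n\delta^2\|\ell^\perp\|_2^2)=O(\delta^2m)$. By the chain rule and (6),
$$\mathrm{KL}(P_0\,\|\,P_\ell)\lesssim1+\delta^2m .$$

Fix a rule and two mechanisms. For one of them, the event $\mathcal E$ that the rule does not name it has $P_0(\mathcal E)\ge1/2$. Data processing gives
$$\mathrm{KL}(P_0\|P_\ell)\ge\tfrac12\log\big(1/P_\ell(\mathcal E)\big)-\log2 .$$
Hence $P_\ell(\mathcal E)\ge ce^{-C\delta^2m}$. Since $m\asymp\delta_n^{-2}$, this proves parts 2 and 3.

**Case $s\le d/2$.** We use Ingster's construction [6]. Fix a smooth $\psi$ supported in $(0,1)^d$ with $\|\psi\|_2=1$. Let $K=\lfloor\delta^{-1/s}\rfloor$ and
$$B(x)=\delta\sum_{j\in\{0,\dots,K-1\}^d}\omega_j\psi(Kx-j),$$
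with independent random signs $\omega_j$. Then (1) holds. Jackson's inequality gives $\|B-P_LB\|_8\lesssim\delta\min\{1,(K/L)^{\lceil s\rceil}\}\le L^{-s}$, so $B$ is regular.

Now let $P_0$ have $f=1/2$. The likelihood ratio of one record is $1+4SA(Y-\frac12)B(X)e^{-\ell(X)}$. Given $\sigma,\pi$, the ratios for sign vectors $\omega,\omega'$ have inner product $1+\sum_j\omega_j\omega_j'\beta_j$, with $0\le\beta_j\lesssim\delta^2K^{-d}$. Thus
$$1+\chi^2(P_\ell\|P_0)\le\sup_{\sigma,\pi}\prod_j\cosh(n\beta_j)\le\exp\big(Cn^2\delta^{4+d/s}\big).$$
For $\delta\le c\delta_n$, each $P_\ell$ is within total variation $1/6$ of $P_0$. The event $\mathcal E$ chosen as above then has $P_\ell(\mathcal E)\ge1/3$. ∎

### A.4 Proof of Theorem 2

**Upper bounds.** Let $L=\lceil m^{1/(2s+d)}\rceil$. For each $\eta$, let $\gamma_\eta$ be the coefficient $u_1$ for $V=SAY$ divided by the coefficient $u_1$ for $V=SA$. The denominator is at least $0.1$.

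By Table 1, $\gamma_\pi=\mu$ under confounding, and $\gamma_\pi=f$ otherwise. Likewise $\gamma_\sigma=\mu$ under selection, and $\gamma_\sigma=f$ otherwise. Under every mechanism, therefore,
$$\mu=\gamma_\pi+\gamma_\sigma-f .$$

Let $\hat\gamma_\eta$ be $F_{SAY,L}/F_{SA,L}$, clipped to $[0,1]$. If $y>0$ and $x/y\in[0,1]$, a clipped ratio $\hat x/\hat y$ has error at most $2(|\hat x-x|+|\hat y-y|)/y$. Lemma 2 then gives
$$E\|\hat\gamma_\eta-\gamma_\eta\|_2^2\lesssim L^d/m+L^{-2s}\lesssim m^{-2s/(2s+d)}.$$
The clipped ratio of the degree-$J$ projection estimators for $SAY$ and $SA$ estimates $f$ with the smaller risk $O(\varepsilon^2)$. This proves part 1.

In part 2 we have $\mu=g$. If $n_{\rm rct}>m$, use the projection estimator of degree $\lceil n_{\rm rct}^{1/(2s+d)}\rceil$ for $2AY$ in the trial instead.

**Lower bound.** We use a weighted form of the van Trees argument [10]. In Example 1, write the outcome functions of arm $a$ as $g_a\pm h_a$, so that $\mu=g_1$. Write the probability that depends on $U$ as $\pi\pm D$ or $\sigma\pm D$. Before conditioning, $\sigma,\pi,D,g_0,g_1,h_0,h_1$ are independent Matérn fields. Below, $E$ refers to this unconditioned law.

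Define
$$\chi=\min_p\big(\min\{0.4-\|p-\tfrac12\|_\infty,\ M_0-[p]\}\big)_+,$$
where $p$ ranges over the seven drawn functions. The weight $\chi$ is at most $1$ and vanishes off the conditioning event. So the risk is at least $E\big[\chi^2\|\hat\mu-g_1\|_2^2\big]$, and we may assume $\hat\mu\in[0,1]$.

For large $M_0$ we have $P(\chi>0)>0$. Also, $\chi$ is Lipschitz in the Matérn Cameron–Martin norm, because by Cauchy–Schwarz that norm controls both $\|\cdot\|_\infty$ and $[\,\cdot\,]$.

Reveal $\sigma,\pi,h_0,h_1$. Under confounding, the OS law depends on $(g_1,g_0,D)$ only through $\pi g_1+Dh_1$ and $(1-\pi)g_0-Dh_0$. Under selection, it depends only on $\sigma g_a+Dh_a$ for $a=0,1$. These quantities are unchanged when $(g_1,g_0,D)$ moves by any function times
$$w=\big((1-\pi)h_1,\ -\pi h_0,\ -\pi(1-\pi)\big)\qquad\text{or}\qquad w=(h_1,\ h_0,\ -\sigma),$$
respectively.

Let $N_*=n_{\rm rct}+m$ and $L=\lceil N_*^{1/(2s+d)}\rceil$. For $|k|\le L$, let $\partial_k$ now denote differentiation in the direction $e_kP_Jw$, which depends only on the revealed fields. On $\{\chi>0\}$, the function $w$ is regular and all cell probabilities are bounded below. In this direction:

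- the OS has Fisher information $\lesssim n\|w^\perp\|_2^2\lesssim m$;
- the trial has Fisher information $\lesssim n_{\rm rct}$;
- the squared Cameron–Martin norm is $\lesssim L^{2s+d}+\sum_{|l|\le J}\langle l\rangle^{2s+d}|\langle w,e_l\rangle|^2\lesssim N_*$.

Put $\theta_k=\langle g_1h_1,e_k\rangle$ and $\hat\theta_k=\langle\hat\mu h_1,e_k\rangle$. Let $\mathcal S_k$ be the joint score of the Gaussian law and the data. Integration by parts along the direction has no boundary term, thanks to $\chi$, and gives
$$E[\chi^2\partial_k\theta_k]=E\big[\chi(\hat\theta_k-\theta_k)(2\partial_k\chi+\chi\mathcal S_k)\big].$$
By Cauchy–Schwarz and the three bounds above,
$$E[\chi^2(\hat\theta_k-\theta_k)^2]\gtrsim\big(E[\chi^2\partial_k\theta_k]\big)^2/N_* .$$

Let $w_1$ be the first component of $w$, so that $\partial_k\theta_k=\langle h_1P_Jw_1,e_k^2\rangle$. On $\{\chi>0\}$, its average over $|k|\le L$ is
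$$\langle h_1,P_Jw_1\rangle\ge0.1\|h_1\|_2^2-C\varepsilon .$$
Since $E[\chi^2\|h_1\|_2^2]$ is a positive constant, the average of $E[\chi^2\partial_k\theta_k]$ is bounded below for large $n$. Bessel's and Jensen's inequalities now give
$$E\big[\chi^2\|\hat\mu-g_1\|_2^2\big]\ge\sum_{|k|\le L}E[\chi^2(\hat\theta_k-\theta_k)^2]\gtrsim\frac{L^d}{N_*}\asymp N_*^{-2s/(2s+d)}.\qquad∎$$

### A.5 Proof of Proposition 1

Let $\sigma^*,\pi^*,f^*$ be $1/2$ plus cosines of amplitude $0.05$ with three different frequencies. Their variance functions $\eta(1-\eta)$, called $V_1,V_2,V_3$, are linearly independent modulo constants.

For $g$ near $f^*+0.01$, construction (5) with $B=f^*-g$ realizes $(\sigma^*,\pi^*,f^*,g)$ under each mechanism. At $g=f^*+0.01$, the underlying functions are trigonometric polynomials with values strictly inside $[0.1,0.9]$. All three mechanisms give the same signal vector $\rho^*$ there.

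Near this configuration $b>0$, so the signals are a $C^1$ function of the underlying functions in the supremum norm. Moving $g$ within the span of $V_1,V_2,V_3$ moves those functions along three Cameron–Martin directions. The derivative of the signals along them is the nonsingular matrix $\mathrm{Cov}(V_i(X),V_j(X))$.

Split the unconditioned Gaussian draw into its component along these three directions and an independent remainder. With positive probability, the remainder is uniformly as close as we wish to its value at the configuration, and has bounded seminorm $[\,\cdot\,]$.

For each such remainder, the inverse function theorem shows that the signals have a density bounded below on a fixed ball around $\rho^*$. For large $M_0$, the draws involved satisfy the conditioning in Example 1. The laws of the signals under the three mechanisms therefore dominate a common nonzero measure, which bounds the error of every rule from below. ∎

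## Appendix B: Related Work

**Benchmarking observational studies** Hussain et al. [11] test whether an OS agrees with a trial. Fawkes et al. [12] show that a trial cannot validate an OS without smoothness assumptions. Theorem 1 concerns the source of a bias that is already visible, and for $s>d/2$ smoothness is the obstacle. The taxonomy, the independent draws, and the idea of diagnosis through covariances with the bias are due to [1].

**Independent mechanisms** Karlsson and Krijthe [2] detect confounding from multiple environments. Nanavati et al. [3] separate confounding from selection using the pattern of mechanism shifts. Our analysis has one OS, in which $n^{d/(2s+d)}$ plays the role of the number of environments.

**Random fields** Datta and Stein [4] show that fine-scale differences estimate a constant slope between Gaussian fields, provided the cross-covariance is smooth enough and the exposure is less than $d/2$ degrees smoother than the confounder. They also show that this gap is necessary, apart from the boundary case. Our threshold has the same origin in the equivalence of Gaussian measures. Huang [5] derives minimax rates for a constant slope with known spectra. The diagnosis boundary, its jump, and the rate in Theorem 2 are, to our knowledge, new.

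For $d=1$, the rate $n^{-1/(4s+2)}$ also governs the estimation of a Hurst parameter from noisy data [13]. Proposition 1 is an instance of Yule's spurious correlation between independent continuous processes [14].

**Instrumental variables** The estimator in Theorem 2 is a Wald ratio whose instrument is the fine-scale part of a propensity. Independence of that propensity from $B$ plays the role of the no-additive-interaction condition of Wang and Tchetgen Tchetgen [15]. Gao and Wang [16] use the propensity as an instrument under a parametric outcome model.
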